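# Bias Is Not Quite Noise: Iterated Logarithms in Bias-Robust Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-robust Bayesian optimization uses randomization to turn an adversarial bias into observation noise. We ask whether a bounded bias really is as harmful as noise, and show that it falls short by an iterated logarithm. On a finite action set, with horizon $n$ and small noise level $\sigma$, the optimal gap-dependent regret is asymptotically $c^*\log n/\log^{(h)}\min\{\sigma^{-2},\log n\}$ at all but countably many bias amplitudes. Here $\log^{(h)}$ is the $h$-fold logarithm, $h$ counts how often the margin of the objective fits into the range of the bias, and $c^*$ is the value of a covering program. The result holds for every kernel, and one algorithm attains it without knowing the size of the bias or the noise. For a drifting bias, delaying the adversary by one round halves $h$, and longer delays do not improve the rate.

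## 1 Introduction

Kirschner and Krause (2021) study the maximization of an unknown function $f$ from confounded evaluations

$$y_t=f(x_t)+b_t+\epsilon_t, \tag{1}$$

where $\epsilon_t$ is $\sigma^2$-sub-Gaussian and an adversary picks $b_t$ without seeing the current action $x_t$. Their reductions to dueling bandits multiply the bias by a random sign. A bias of size $C$ then acts as noise with variance of order $C^2$, and the resulting regret bounds do not improve as $\sigma\to0$.

Gaussian noise forces logarithmic regret (Lai and Robbins, 1985), whereas exact evaluations allow constant regret on a finite domain. Which of the two does a bounded bias resemble?

It resembles neither. To make a bad action look plausible, the adversary must sometimes lower the reading of the *best* action by one gap. If the learner happens to try the bad action in such a round, it sees a reading that is two gaps too low. That reading must then occur at the best action as well, and so on, until the range of the bias is used up. We show that each stage of this cover-up contributes one logarithm.

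**Contributions.** We determine the optimal gap-dependent regret in (1) for small noise. For strictly positive definite kernels with a large enough norm bound, and $|b_t|\le C$, it is

$$(1+o(1))\sum_{x\ne x^*}\frac{\Delta(x)\,\log n}{\log^{(\lfloor 2C/\Delta(x)\rfloor)}L},\qquad L\triangleq\min\{\sigma^{-2},\log n\}, \tag{2}$$

provided that $2C$ exceeds the smallest gap and is not a multiple of any gap $\Delta(x)$. For general kernels, a margin replaces the gap and a covering program gives the constant. We also find the optimal rate for a bias with bounded increments, with and without a delay. The results are asymptotic, and the algorithm is designed to establish the limit rather than for practical use.

### 1.1 Motivating Examples

Take two actions with gap $1$.

**Exact Sensors.** Let $\sigma=0$. The optimal regret is asymptotic to $\log n/\log\log n$ for $C=3/4$, and to $\log n/\log\log\log n$ for $C=5/4$. No finite $C$ forces regret of order $\log n$.

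**Improving a Sensor.** Let $n\to\infty$ first. Without bias, the coefficient of $\log n$ is $2\sigma^2$. With $C=3/4$, it decays only like $1/\log(\sigma^{-2})$ as $\sigma\to0$.

**Drift.** Let $\sigma=0$ and $|b_t-b_{t-1}|\le5/4$. The optimal rate is $\log n/\log\log\log n$ if the adversary reacts at once, and $\log n/\log\log n$ if it reacts one round late.

### 1.2 Related Work

The linear case of (1) is the semiparametric bandit of Krishnamurthy et al. (2018). Kirschner and Krause (2021) prove a gap-dependent bound that is polylogarithmic for linear and RBF kernels, and Kim et al. (2025) obtain logarithmic regret in the linear case. For unstructured bounded rewards, Tsallis-INF has regret $O(\sum_x\log n/\Delta(x))$ whenever the gaps are constant in time (Zimmert and Seldin, 2021). All of these bounds remain at least logarithmic at $\sigma=0$, so ours is smaller by an unbounded factor.

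Best-arm identification under bias is studied by Kim (2026) and Zierahn et al. (2026). The latter work is closest to our question. It shows that the worst-case sample complexity scales with $\sigma^2+C^2$, using a random bias of least Fisher information. Regret differs because evaluations of the best action are free, so the learner can exploit very rare values of the bias. Unlike these authors, we require that the noise does not depend on the action.

Bounded regret is known to be possible with side information or structure (Bubeck et al., 2013; Lattimore and Munos, 2014), and Kleinberg et al. (2019) exploit noise of known shape. We are not aware of earlier rates of the form (2).

Several of our tools are borrowed. The lower bound follows the change-of-measure method of Graves and Lai (1997), in the form of Garivier et al. (2019). The algorithm estimates, verifies and falls back, as in Lattimore and Szepesvári (2017). Its tests bet against the learner's own randomization (Duan et al., 2022; Zierahn et al., 2026), and it allocates samples by playing a game against the alternatives (Degenne et al., 2020). The new ingredients are the tower-shaped bets and the matching bias distribution.

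## 2 Setting

Let $\mathcal X$ be finite and let $\mathcal F_0\subset\mathbb R^{\mathcal X}$ be a known bounded set, such as a ball in a reproducing kernel Hilbert space. Since constants can be moved into the bias, we let $f\in\mathcal F\triangleq\mathcal F_0+\mathbb R$. The noise variables are independent, centered and $\sigma^2$-sub-Gaussian with $\sigma\in[0,1]$. They are independent of the private randomness of both players. We consider three models:

- **(a)** $|b_t|\le C$, and $b_t$ may depend on rounds $1,\dots,t-1$.
- **(b)** $|b_t-b_{t-1}|\le C$, and $b_t$ may depend on rounds $1,\dots,t-2$.
- **(c)** $|b_t-b_{t-1}|\le C$, and $b_t$ may depend on rounds $1,\dots,t-1$.

The first two are those of Kirschner and Krause (2021). The learner knows $n$, $\mathcal F$ and which model applies.

Let $\Delta(x)=\max f-f(x)$, and let $R_n(f,C)$ be the supremum of $\mathbb E\sum_{t\le n}\Delta(x_t)$ over adversaries and noise laws. A policy is *consistent* if $\sup_{\sigma\le1}R_n(g,C')\le n^{o(1)}$ as $n\to\infty$, for all $g\in\mathcal F$ and $C'>0$. Otherwise, asymptotic notation refers to $L\to\infty$ with $\mathcal F,f,C$ fixed. This covers $\sigma=0$ and every way of taking $n\to\infty$ and $\sigma\to0$. We set $\log^{(0)}L=L$.

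Unless stated otherwise, $f$ has a unique maximizer $x^*$, and $\Delta_{\min}$ is its smallest positive gap. With $\operatorname{osc}u=\max u-\min u$, the *margin* is

$$M\triangleq\inf\{\operatorname{osc}(f-g):g\in\mathcal F,\ \max g>g(x^*)\}\ \ge\ \Delta_{\min}.$$

Structure can make $M$ much larger than $\Delta_{\min}$. For linear functions on a grid in $[0,1]$ containing both endpoints, $M$ is the absolute slope of $f$, however fine the grid.

The *height* is

$$h\triangleq\lfloor 2C/M\rfloor\ \text{ in (a) and (c)},\qquad h\triangleq\lfloor C/M\rfloor\ \text{ in (b)}.$$

We assume that the bias is large enough for $h\ge1$, and write $\Lambda\triangleq\log^{(h)}L$.

## 3 Reduction to a Covering Problem

**Steps and Options.** Fix a reference action $\hat x$. In one *step*, the learner draws an *option* $a\in\mathcal A$ and computes a reading $z$.

- In (a), $\mathcal A=\mathcal X$. The learner plays $a$ and reads $z=y_t$.
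- In (b), $\mathcal A=\mathcal X^2$. For $a=(x,x')$ it plays $x$, then $x'$, and reads $z=y_{t+1}-y_t$.
- In (c), $\mathcal A=\mathcal X$. It plays $\hat x$, then $a$, and reads $z=y_{t+1}-y_t$.

The *default* option $o$ plays only $\hat x$. Put $\theta_f(x)=f(x)-f(\hat x)$ in (a) and (c), and $\theta_f(x,x')=f(x')-f(x)$ in (b). Then $\theta_f(o)=0$ and

$$z=\theta_f(a)+\xi.$$

The timing assumptions ensure that $\xi$ and $a$ are independent given the past. Moreover, a fixed unknown interval $I$ of length $2C$ satisfies

$$\mathbb P(\operatorname{dist}(\xi,I)>\eta\mid\text{past})\le2e^{-\eta^2L/4}\qquad\text{for all }\eta>0. \tag{3}$$

To certify $\hat x$, the learner must reject the bounded set $\Theta\triangleq\{\theta_g:g\in\mathcal F,\ \max g>g(\hat x)\}$.

**The Covering Program.** Let $\hat x=x^*$, let $\Delta(a)$ be the regret of option $a$, and put $\mathcal U=\theta_f-\Theta$. The number $m=\inf_{u\in\mathcal U}\operatorname{osc}u$ equals $M$ in (a) and (c), and $2M$ in (b). Thus $h=\lfloor2C/m\rfloor$ in all models.

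For a closed interval $V\ni0$ with $h|V|\le2C$, define

$$J=\{b:b+hV\subset[-C,C]\},\qquad\mathcal U_V=\{u\in\mathcal U:u(\mathcal A)\subset V\}.$$

The *cost* of a vector $\alpha=(\alpha_a)_{a\ne o}\ge0$ is $\sum_a\alpha_a\Delta(a)$. For a finitely supported law $P$ on $J$, let $c(V,P)$ be the least cost subject to

$$\sum_{a\ne o}\alpha_a\,P\{b:b+u(a)\notin J\}\ge1\qquad\text{for all }u\in\mathcal U_V. \tag{4}$$

We define $c^*(C)\triangleq\sup_{V,P}c(V,P)$.

If $u\in\mathcal U_V$, then $|J|\le2C-hm<m\le\operatorname{osc}u$. Hence $\alpha\equiv1$ is feasible and $c^*(C)\le\sum_a\Delta(a)$. If $2C>hm$, then some $\mathcal U_V$ is nonempty and $c^*(C)\ge\Delta_{\min}$.

Increasing $C$ at fixed height enlarges $J$, so $c^*$ is nondecreasing on each range of constant height. In particular, its right limit $c^*(C+)$ equals $c^*(C)$ for all but countably many $C$.

## 4 Tower Tests

Our tests explore very rarely. They collect evidence against an alternative whenever exploration produces a residual more extreme than the readings of the default option.

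**Tables.** A *table* for $\hat x$ consists of the following data.

- Integers $k\ge1$ and $1/\eta\ge2$.
- A finite set $\mathcal N\subset\mathbb Q^{\mathcal A}$ of vectors vanishing at $o$. Each point of $\Theta$ is within $\eta$ of a point of $\mathcal N$ in the maximum norm, and vice versa.
- One *entry* for each vector $\omega$ obtained by rounding a probability vector on $\mathcal N$ down to multiples of $\eta/|\mathcal N|$. An entry lists positive rationals $(\alpha_a)_{a\ne o}$ and closed intervals $J_0\supset\dots\supset J_k$, each empty or with rational endpoints.

There are countably many tables, and we fix an enumeration. For a given table, let $A$ be the least integer that bounds $\sum_a\alpha_a$ over all entries. An entry defines the *levels*

$$\lambda(z)=\#\{i:z\notin J_i\},\qquad\bar\lambda(z)=\max_{|z'-z|\le\eta}\lambda(z').$$

**Lemma 1.** *Let $\hat x=x^*$ and $c>c^*(C+)$. There are a table with $k=h$ and a number $\beta>0$ such that every entry has cost at most $c$ and the following property. If $\operatorname{dist}(\xi,I)\le\eta$, then $j=\bar\lambda(\xi)\le h$ and*

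$$\Gamma\triangleq\sum_{\vartheta\in\mathcal N}\sum_{a\ne o}\omega_\vartheta\alpha_a\mathbf 1\{\lambda(\xi+\theta_f(a)-\vartheta(a))>j\}\ \ge\ \begin{cases}1&j=0,\\ \beta&j\ge1.\end{cases}$$

*Proof.* Choose $\eta$ so small that $C'=C+(3h+4)\eta$ has height $h$ and $c^*(C')<(1-\eta)c$. Take any valid $\mathcal N$ and write $u_\vartheta=\theta_f-\vartheta$.

Given $\omega$, let $[-v^-,v^+]\ni0$ be the smallest interval containing the values of all $u_\vartheta$ with $\omega_\vartheta>0$. Choose rationals $s^\pm\in[(v^\pm-2\eta)_+,(v^\pm-\eta)_+]$. Let $[r^-,r^+]$ be a rational interval that extends $I$ by between $2\eta$ and $3\eta$ on each side, and set

$$J_i=[r^-+is^-,\ r^+-is^+].$$

All points within $\eta$ of $\xi$ lie in $J_0$, so $j\le h$.

*Level $j=0$.* If $J_h$ is empty, this case does not occur, and we take any positive rational $\alpha$ of cost at most $c$.

Otherwise, translate so that $I=[-C,C]$, and let $V=[-v^--\eta,v^++\eta]$. The interval associated with $V$ and $C'$ is

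$$J'=[-C'+h(v^-+\eta),\ C'-h(v^++\eta)].$$

Comparing endpoints gives $J'\supset J_h+[-\eta,\eta]$, and in particular $h|V|\le2C'$. Each $u_\vartheta$ with $\omega_\vartheta>0$ is within $\eta$ of some $u\in\mathcal U_V$, and $b+u(a)\notin J'$ implies $b+u_\vartheta(a)\notin J_h$. By (4), for every finitely supported $P$ on $J_h$, some $\alpha$ of cost at most $c^*(C')$ satisfies

$$\mathbb E_{b\sim P}\sum_{\vartheta,a}\omega_\vartheta\alpha_a\mathbf 1\{b+u_\vartheta(a)\notin J_h\}\ \ge\ \sum_\vartheta\omega_\vartheta\ \ge\ 1-\eta.$$

The indicators take finitely many patterns as $b$ varies. By the minimax theorem, a single $\alpha$ therefore works for all $b\in J_h$. Divide it by $1-\eta$ and round up to positive rationals, keeping the cost below $c$. Since $j=0$ implies $\xi\in J_h$, we get $\Gamma\ge1$.

*Levels $j\ge1$.* Pick $z$ within $\eta$ of $\xi$ with $\lambda(z)=j$. Then $z\in J_0\setminus J_i$ for $i=h+1-j$. By symmetry, assume $z>r^+-is^+$. This forces $s^+>0$, hence $s^+\le v^+-\eta$, and

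$$\xi+v^+\ \ge\ z+s^+\ >\ r^+-(i-1)s^+.$$

Thus $\lambda(\xi+v^+)>j$. Since $v^+=u_\vartheta(a)$ for some $a\ne o$ and $\omega_\vartheta>0$, we may take $\beta$ to be $\eta/|\mathcal N|$ times the smallest $\alpha_a$ in the table. ∎

**Tests.** Define

$$\ell=\lceil(\log\log n)^2\rceil,\qquad p=n^{-1/\ell^6},\qquad H=2+\frac{\log n}{\ell^3},\qquad\gamma=\frac{\ell^6}{\log n}.$$

A *test* is a table together with an integer $\kappa$, which determines the tower

$$T_0=1,\qquad T_{j+1}=e^{\kappa T_j}.$$

It is *admissible* if $11A<\kappa\le\ell$, $\log T_{k+1}\le\ell^{-7}\log n$ and $pAT_{k+1}\le1/4$. For large $n$, the first two conditions imply the third.

A run starts with scores $S_\vartheta=0$ and lasts $N=\lceil H/(p(\kappa-11A))\rceil$ steps. In each step, round down the probability vector proportional to $(e^{-\gamma S_\vartheta})_{\vartheta\in\mathcal N}$ and look up its entry. Draw each $a\ne o$ with probability $p\alpha_a$, and $o$ otherwise. With $q=p\sum_a\alpha_a$, increase $S_\vartheta$ by

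$$G_\vartheta=\begin{cases}\log T_{\lambda(z-\vartheta(a))}&a\ne o,\\-2q\,T_{\bar\lambda(z)}&a=o.\end{cases}$$

The run *passes* if all final scores are at least $H$. The tower is chosen so that the gain from reaching level $j+1$ outweighs the penalty paid at level $j$.

**Lemma 2.** *The following hold conditionally on the history before a run.*

1. *If $\hat x$ is suboptimal, an admissible test passes with probability at most $e^{-H}$.*
2. *Let $\hat x=x^*$ and $\varepsilon\in(0,1)$. For large $L$, the table of Lemma 1 with $\kappa=\lfloor(1-\varepsilon)\Lambda\rfloor$ is admissible, and it fails with probability at most $|\mathcal N|e^{-\ell^2}$.*

*Proof.* For the first claim, $\theta_f\in\Theta$, so some $\vartheta\in\mathcal N$ is within $\eta$ of $\theta_f$. Condition on the past and on $\xi$, and put $T=T_{\bar\lambda(\xi)}$. As $qT\le1/4$,

$$\mathbb E\,e^{G_\vartheta}\le qT+e^{-2qT}\le1.$$

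Hence $e^{S_\vartheta}$ is a supermartingale, and Markov's inequality applies.

For the second claim, the numbers $Y_j=2\kappa T_j$ satisfy $Y_{j+1}\le e^{Y_j}$. Therefore, for large $L$,

$$\log T_{h+1}\le Y_h\le\exp^{(h)}(\kappa+\log2\kappa)\le L^{1-\varepsilon/2}.$$

Together with $L\le\log n$ and $\kappa\to\infty$, this gives admissibility. By (3), it also shows that $\operatorname{dist}(\xi,I)>\eta$ has conditional probability at most $1/T_{h+1}$.

Consider the expected relative change of $\Phi=\sum_\vartheta e^{-\gamma S_\vartheta}$ in one step, given the past and $\xi$. Let $j=\bar\lambda(\xi)$. The default option contributes at most $e^{2\gamma qT_j}-1\le4\gamma pAT_j$. All other contributions are nonpositive.

Suppose $\operatorname{dist}(\xi,I)\le\eta$. A pair $(\vartheta,a)$ counted in $\Gamma$ has $G_\vartheta\ge\kappa T_j$. Since $\gamma\kappa T_j\le1/\ell\le1/\kappa$, it satisfies $e^{-\gamma G_\vartheta}-1\le-\gamma(\kappa-1)T_j$. The expected relative change is thus at most

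$$-\gamma pT_j\big((\kappa-1)\Gamma-4A\big)\le-\gamma p(\kappa-5A).$$

For $j=0$ the inequality uses $\Gamma\ge1$. For $j\ge1$ it uses $T_j\ge\kappa$ and $(\kappa-1)\beta-4A\ge1$, which holds for large $L$.

For the remaining $\xi$, the expected relative change is at most $4\gamma pAT_{h+1}$. Averaging over $\xi$ and using $\kappa\le T_{h+1}$ gives the bound $-\gamma p(\kappa-10A)$. A failed run ends with $\Phi>e^{-\gamma H}$, which has probability at most

$$|\mathcal N|e^{\gamma H-\gamma pN(\kappa-10A)}\le|\mathcal N|e^{-\gamma H/\ell}\le|\mathcal N|e^{-\ell^2}.\qquad∎$$

**Duels.** For coarse estimates, we apply the one-point reduction of Kirschner and Krause (2021) to increments. Play $x$ and toss a fair coin. On heads, play $x'$ and return $2(y_{t+1}-y_t)$. On tails, play $x$ again and return $-2(y_{t+1}-y_t)$. In all three models, the result has conditional mean $f(x')-f(x)$ and is conditionally $O(1)$-sub-Gaussian.

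> **Algorithm 1: Tower Testing**
>
> 1. Duel every action $\lceil\ell^{-2}\log n\rceil$ times against a fixed action. Let $\hat x$ be the empirical maximizer and $\hat\Delta$ the empirical gaps. If $\Theta=\emptyset$, commit to $\hat x$.
> 2. List the admissible tests built from the first $\ell$ tables. The *price* of a test is $Np\max_{\text{entries}}\sum_a\alpha_a\hat\Delta(a)$.
> 3. Repeatedly run the cheapest listed test, and delete it if it fails. Once $\ell^3$ runs have passed in total, commit to $\hat x$ for all remaining rounds.
> 4. If the list becomes empty, run elimination on fresh data. In sweep $i$, duel all surviving pairs. Remove actions that trail a survivor by more than $(\log n)/\sqrt i$ on average, always keeping at least one.

### 4.1 Regret Bounds

**Theorem 1.** *In each model, Algorithm 1 has regret $O(\log^2n)$ for every $f\in\mathcal F$ and $C>0$, uniformly in $\sigma\le1$. In particular, it is consistent. If $x^*$ is unique and $h\ge1$, then*

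$$R_n(f,C)\le\big(c^*(C+)+o(1)\big)\frac{\log n}{\log^{(h)}L}.$$

The algorithm uses neither $C$ nor $\sigma$. The constant is explicit when each value of $f$ can be raised separately. This holds for strictly positive definite kernels, such as RBF and Matérn, once the norm bound is large enough in terms of $f$ and $\mathcal X$.

**Corollary 1.** *Consider model (a) or (c). Suppose that $f+(\Delta(x)+\eta)\mathbf 1_x\in\mathcal F$ for all $x\ne x^*$ and all small $\eta>0$. Suppose also that $2C>\Delta_{\min}$ and that no $2C/\Delta(x)$ is an integer. Then $M=\Delta_{\min}$ and*

$$c^*(C)=c^*(C+)=\sum_{x\in S}\Delta(x),\qquad S=\{x\ne x^*:h\Delta(x)<2C\}.$$

*Hence the bound of Theorem 1 equals (2).*

*Proof.* The assumed alternatives give $M=\Delta_{\min}$. Every $u\in\mathcal U_V$ has $u(x)<-\Delta(x)$ for some $x$, and $h|V|\le2C$ forces $x\in S$. Since $|J|<\Delta_{\min}$, the shift $u(x)$ moves every point of $J$ outside $J$. So $\alpha=\mathbf 1_S$ is feasible.

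Conversely, $V=[-2C/h,0]$ gives $J=\{C\}$, and the assumed alternatives force $\alpha_x\ge1$ on $S$. Finally, $h$ and $S$ are locally constant in $C$, and the terms of (2) outside $S$ are of lower order. ∎

*Proof of Theorem 1.* Line 1 costs $O(\ell^{-2}\log n)=o(\log n/\Lambda)$. In line 4, all averages are within $(\log n)/\sqrt i$ of their means, except with probability $O(n)e^{-\Omega(\log^2n)}$. On that event, optimal actions survive and all others are removed within $O(\log^2n)$ sweeps. So line 4 has conditional expected regret $O(\log^2n)$.

The list has at most $\ell^2$ tests. Line 3 therefore makes at most $\ell^3+\ell^2\le2\ell^3$ runs, and lasts at most $n^{2/\ell^6}$ rounds for large $n$. By Lemma 2 and a union bound over the set of passing runs, the algorithm commits to a suboptimal action with probability at most

$$2^{2\ell^3}e^{-\ell^3H}\le1/n.$$

This contributes $O(1)$ regret.

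Fix $\varepsilon\in(0,1)$. Call line 1 *accurate* if $\hat x$ is optimal and every positive gap is estimated within a factor $1\pm\varepsilon$. It is inaccurate with probability $n^{-\Omega(1/\ell^2)}$, so testing and elimination contribute $o(1)$ on that event.

Suppose that line 1 is accurate. Each run has expected regret $O(NpA)=O(\ell H)$, so line 3 costs $O(\ell^4H)=O(\log^2n)$. This proves the first claim.

For the second, fix $c>c^*(C+)$. For large $L$, the test of Lemma 2(2) is listed. It ever fails with probability at most $2\ell^3|\mathcal N|e^{-\ell^2}=o(\log^{-2}n)$, so the rounds after such a failure contribute $o(1)$. Until then, every run has at most its price, and hence expected regret at most

$$\frac{1+\varepsilon}{1-\varepsilon}\,c\left(\frac H{\kappa-11A}+1\right),$$

where $\kappa$ and $A$ belong to that test. Summing over $\ell^3+\ell^2$ runs gives

$$R_n(f,C)\le\left(\frac{(1+\varepsilon)c}{(1-\varepsilon)^2}+o(1)\right)\frac{\log n}\Lambda.$$

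The algorithm depends on neither $\varepsilon$ nor $c$, so we may let $\varepsilon\downarrow0$ and $c\downarrow c^*(C+)$. ∎

The next result shows that the number of logarithms is correct in all three models.

**Theorem 2.** *Let $x^*$ be unique and $h\ge1$. In models (a) and (c), every consistent policy satisfies*

$$R_n(f,C)\ge\big(c^*(C)-o(1)\big)\frac{\log n}{\log^{(h)}L}.$$

*In model (b), if $C/M$ is not an integer, the same holds with $\Delta_{\min}/2$ in place of $c^*(C)$.*

In (a) and (b), the proof uses only oblivious adversaries, and it needs consistency only at the true $C$ and $\sigma$. The bounds therefore persist if the learner knows these parameters, or if the adversary is delayed further.

*Proof.* Suppose that $R_n(f,C)\le c\log n/\Lambda$ along a sequence with $L\to\infty$. Fix $V$ and $P$ as in (4), and a finite nonempty set $\mathcal U'\subset\mathcal U_V$. Let $\Sigma\subset V$ be the set of values of its members, so $0\in\Sigma$.

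*The bias under $f$.* Define the finite sets

$$W_0=(\operatorname{supp}P+\Sigma)\cap J,\qquad W_{j+1}=W_j+\Sigma\quad(0\le j<h).$$

They lie in $J+hV\subset[-C,C]$, and $\operatorname{supp}P\subset W_0$. Put

$$\pi_j=1/\log^{(h-j)}L\quad(0\le j\le h),\qquad\pi_{-1}=1-\textstyle\sum_{j\ge0}\pi_j.$$

These weights are positive for large $L$, and satisfy

$$\pi_0=1/\Lambda,\qquad\pi_1=e^{-\Lambda},\qquad\pi_h=1/L,\qquad\pi_j\log(1/\pi_{j+1})=1\quad(0\le j<h). \tag{5}$$

Independently in each round, draw $j_t\sim\pi$. Draw $w_t\sim P$ if $j_t=-1$, and $w_t$ uniformly from $W_{j_t}$ otherwise. Let $\epsilon_t$ be Gaussian with variance $\sigma^2$. Set $b_t=w_t$ in (a), and $b_t=\sum_{s\le t}w_s$ in (b) and (c).

*The alternative.* Fix $u=\theta_f-\theta_g\in\mathcal U'$. Shift $g$ by a constant so that $d=f-g$ vanishes at $x^*$. The environment for $g$ draws $(j'_t,w'_t,\epsilon'_t)$ from the same law as above, together with independent fair bits $\phi_t\in\{0,1\}$. It forms its bias by the same rule, except that in (c) it uses

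$$b_t=\sum_{s\le t}w'_s-\sum_{s<t}\phi_sd(x_s),$$

whose increments are bounded by $C+\|d\|_\infty$. Let $\mathbb P_g$ be the joint law of the actions and the variables $(j'_t,w'_t,\epsilon'_t,\phi_t)$.

*A coupling.* We now generate these variables from a run under $f$. In (a) and (c), let $v_t=d(x_t)$. In (b), let $v_t=d(x_t)-e_{t-1}$, where $e_t=\sum_{s\le t}\phi_sv_s$. Since $e_0=d(x^*)$ and $e_t\in\{e_{t-1},d(x_t)\}$, we have $v_t\in\Sigma$ in all models. Call round $t$ *active* if $v_t\ne0$.

- In an inactive round, copy $(j_t,w_t,\epsilon_t)$ and draw a fresh fair bit $\phi_t$.
- In an active round with $j_t<h$, set $\phi_t=1$, $w'_t=w_t+v_t$ and $\epsilon'_t=\epsilon_t$. Set $j'_t=1$ if $j_t=-1$ and $w'_t\notin J$, and $j'_t=j_t+1$ otherwise.
- In an active round with $j_t=h$, set $\phi_t=0$, $(j'_t,w'_t)=(h,w_t)$ and $\epsilon'_t=\epsilon_t+v_t$.

In active rounds, $j'_t\ge0$ and $w'_t\in W_{j'_t}$. In all rounds,

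$$w'_t=w_t+\phi_tv_t,\qquad w'_t+\epsilon'_t=w_t+\epsilon_t+v_t.$$

Substituting shows that, in each model, the environment for $g$ turns the new variables into exactly the observations made under $f$. Let $\mathbb Q$ be their joint law with the actions.

Let $Z$ count the active rounds and $Z_0$ the suboptimal plays. In (a) and (c), $Z\le Z_0$. In (b), an active round with $\phi_t=1$ either plays a suboptimal action or resets $e$ from a nonzero value to zero. There are at most $2Z_0$ such rounds. Thus, in all models,

$$(1-\pi_h)\,\mathbb EZ\le2\,\mathbb EZ_0\le\frac{2c\log n}{\Delta_{\min}\Lambda}. \tag{6}$$

*The divergence.* Under $\mathbb Q$, the law of the new variables in round $t$, given their past and the actions through round $t$, depends only on $v_t$. We apply the chain rule. Inactive rounds contribute nothing. In an active round, the discrete variables contribute at most their cross-entropy, which by (5) is

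$$\mathbb E\log(1/\pi_{j'_t})+O(1)\le\Lambda\,P\{b:b+v_t\notin J\}+\log\Lambda+O(1).$$

If $L=\sigma^{-2}$, the Gaussian variable adds $\pi_hv_t^2/(2\sigma^2)=O(1)$.

If instead $L=\log n<\sigma^{-2}$, we modify $\mathbb Q$. In the first active round with $j_t=h$, set $\epsilon'_t=\epsilon_t$, and from there let the policy continue in the environment for $g$. This round is recognizable from $v_t\ne0$ and $\phi_t=0$. The Gaussian term disappears, and later rounds contribute nothing. The observed history changes with probability at most $\pi_h\mathbb EZ=O(1/\Lambda)$.

In both cases, (6) gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P_g)\le\Lambda\,\mathbb E\sum_{t\le n}P\{b:b+v_t\notin J\}+o(\log n), \tag{7}$$

where the expectation refers to the run under $f$.

Let $E$ be the event that $x^*$ is played at least $n/2$ times. Then $\mathbb Q(E)\to1$, while consistency gives $\mathbb P_g(E)\le n^{-1+o(1)}$. By data processing,

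$$\mathrm{KL}(\mathbb Q\|\mathbb P_g)\ge\mathbb Q(E)\log\frac1{\mathbb P_g(E)}-\log2\ge(1-o(1))\log n. \tag{8}$$

*Conclusion.* In (a) and (c), let $\alpha_x$ be $\Lambda/\log n$ times the expected number of plays of $x\ne x^*$. This vector has cost at most $c$ and does not depend on the choice of $u\in\mathcal U'$. By (7) and (8), any limit point satisfies (4) for all $u\in\mathcal U'$. The vectors of cost at most $c$ form a compact set, and $\mathcal U'$ was an arbitrary finite subset. So one such vector satisfies all constraints, and $c\ge c(V,P)$. Taking the supremum gives $c\ge c^*(C)$.

In (b), $2C>hm$, so some $\mathcal U_V$ is nonempty. Then (7) and (8) give $\mathbb EZ\ge(1-o(1))\log n/\Lambda$, and (6) yields $c\ge\Delta_{\min}/2$. ∎

### 4.2 A Connection to the Dueling Reduction

A duel randomizes with a fair coin, whereas our tests use vanishing probabilities. This difference is necessary.

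**Proposition 1.** *Consider model (a) with $M<\infty$. Suppose that, given the observed history, a consistent policy always plays each action with probability either $0$ or at least a fixed $p_0>0$. Then its regret is $\Omega(\log n)$, even when $\sigma=0$ and $b_t\equiv0$.*

*Proof.* Take $g\in\mathcal F$ for which $x^*$ is suboptimal, and let $\mu_t$ be the conditional law of $x_t$. Under $g$, let the adversary draw an independent $\tilde x_t\sim\mu_t$ and set $b_t=(f-g)(\tilde x_t)$. Given $x_t$, the observation equals $f(x_t)$ with probability at least $\mu_t(x_t)$. Each round therefore contributes divergence at most

$$\sum_x\mu_t(x)\log\frac1{\mu_t(x)}\le(1-\mu_t(x^*))\Big(1+\log\frac1{p_0}\Big).$$

The argument for (8) now shows that the expected number of suboptimal plays is $\Omega(\log n)$. ∎

In particular, a consistent policy that passes deterministically chosen pairs through the one-point reduction cannot attain (2).

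## 5 Conclusion

For gap-dependent regret, a bounded bias is weaker than noise by an iterated logarithm, whose depth is the number of margins that fit into the range of the bias. We identified the leading constant in models (a) and (c) outside a countable set of amplitudes, and showed that the one-round delay in model (b) halves the depth. The exact constant in (b), the behavior at the exceptional amplitudes, and a computationally efficient algorithm remain open.
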